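# Convex Reconstruction of Structured Matrix Signals: Column-wise Error Bounds at the Sharp Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** *An $n$-by-$n$ matrix with $s$-sparse columns of equal $l_1$-norm can be recovered from $m$ random measurements by minimizing $|||X|||_1=\max_j|x_j|_1$. Tian bounded the Frobenius error of this program. We prove that the error is also spread over the columns. For Gaussian measurements and a fixed noise vector of norm at most $\eta$, every column has $l_1$-error $O(\eta\sqrt{s/(mn)})$. This is optimal, and smaller by a factor $\sqrt n$ than what the Frobenius bound implies. The result holds down to the exact recovery threshold and is stable under departures from sparsity and flatness. In contrast, the null space conditions previously used for column-wise stability need order $n^2$ Gaussian measurements. A second argument gives column-wise bounds for sub-Gaussian measurements when the noise has a Gaussian component.*

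## 1 Introduction

The columns of a matrix signal often describe separate objects, such as the range profiles of a radar scene at different speeds. Each of them should be reconstructed accurately. A Frobenius bound allows the whole error to fall on one column.

Tian [1] studied signals whose columns are $s$-sparse and have a common $l_1$-norm, using the regularizer $|||X|||_1$. The main measurement bound [1, Theorem 5.1] states that

$$m\ge\big(t+2\eta/\delta+\sqrt{ns\log(Cn^6)}\big)^2\tag{1.1}$$

Gaussian measurements give $|X^*-X|_F\le\delta$ with probability at least $1-\exp(-t^2/2)$. A column-wise bound is proved in [1, Theorem 3.4] under a null space condition. Whether random operators satisfy that condition is left open there.

General convex geometry [2–5] already replaces $ns\log(Cn^6)$ in (1.1) by the exact threshold $nd$, where $d\asymp s\log(\mathrm en/s)$ is defined in sec. 2. For a single column, however, it gives only the $l_1$-error bound $2\sqrt s\,\delta$. Instance optimality in probability [6,7] also concerns the total error. Finer results are known for penalized regression, which behaves like Gaussian denoising [8]. The finite-sample comparison in [9] has relative precision about $m^{-1/4}$ and assumes proportional dimensions. The entrywise bounds in [10,11] need a penalty large enough for support recovery, or strong convexity. To our knowledge, no earlier result gives the column-wise bounds below for the program of [1].

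**Contributions and Paper Organization** Our main result is Theorem 5.1. It implies that if $m\ge(1+\varepsilon)nd$, with $\varepsilon\le1$ and $n\ge C/\varepsilon^2$, then for each fixed flat signal and each fixed noise vector, with high probability,

$$|||X^*-X|||_1\le\frac C\varepsilon\Big(\max_j\sigma_s(x_j)_1+\eta\sqrt{\frac{s}{mn}}\Big).\tag{1.2}$$

Here $\sigma_s(x)_1$ is the $l_1$-error of the best $s$-term approximation. The threshold $nd$ is known; the new statement is that (1.2) holds down to it.

Sec. 2 fixes notation. Sec. 3 gives basic properties of the minimizer and answers the question of [1] negatively for Gaussian operators with $m\le cn^2$. Sec. 4 contains the probability estimate behind (1.2). Sec. 5 proves the Gaussian and sub-Gaussian theorems and the matching lower bounds.

## 2 The Problem, Related Concepts and Known Facts

**Conventions and Notations** Throughout, $n\ge2$ and $1\le s\le n$. The columns of $X,H,G$ are $x_j,h_j,g_j$. A matrix is *flat* if its columns have equal $l_1$-norms. We write $x_S$ and $x_{\sim S}$ for the restrictions of $x$ to $S$ and its complement. The Euclidean or Frobenius norm is sometimes written $|\cdot|$, and $|g|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $g$ in magnitude. Constants $c,C>0$ are absolute unless stated otherwise.

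### 2.1 The Problem

Let $\Phi:\mathbb R^{n\times n}\to\mathbb R^m$ be linear and let $y=\Phi X+e$ with $|e|\le\eta$. We study

$$\mathrm{MP}_\eta:\qquad \min|||Z|||_1\quad\text{s.t.}\quad|y-\Phi Z|\le\eta .$$

For a minimizer $X^*$, put $H=X^*-X$, $\tau^*=|||X^*|||_1$ and $\tau_0=|||X|||_1$. Then $\tau^*\le\tau_0$ and $|\Phi H|\le2\eta$. We call $\Phi$ *Gaussian* if its entries are independent $N(0,1)$.

### 2.2 Related Concepts

Let $S_j$ index $s$ largest entries of $x_j$ in magnitude. The *defects* of $X$ are

$$\Delta_j=\tau_0-|(x_j)_{S_j}|_1=(\tau_0-|x_j|_1)+\sigma_s(x_j)_1,\qquad\bar\Delta=\Big(\frac1n\sum_j\Delta_j^2\Big)^{1/2}.$$

They all vanish exactly when $X$ is flat with $s$-sparse columns.

Let $\epsilon_j$ be zero outside $S_j$ and equal to the sign of $x_j$ on $S_j$, with $\operatorname{sgn}0=1$. Define

$$K_j=\{h:\langle\epsilon_j,h\rangle+|h_{\sim S_j}|_1\le0\},\qquad K=K_1\times\dots\times K_n.$$

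Every $h\in K_j$ satisfies $|h|_1\le2\sqrt s|h|_2$. Let $d=d(n,s)$ be the *statistical dimension* of $K_j$, the expected squared norm of the projection of a standard Gaussian vector onto $K_j$. Then $K$ has statistical dimension $nd$. Its Gaussian width $w(K)=E\sup\{\langle G,Z\rangle:Z\in K,|Z|=1\}$ is at most $\sqrt{nd}$.

Let $\Pi_\tau$ be the Euclidean projection onto the $l_1$-ball of radius $\tau$. It is a soft threshold, so it increases no magnitude and $|\Pi_\tau x-x|_1=(|x|_1-\tau)_+$. Applied to every column, it is the projection onto $\{|||Z|||_1\le\tau\}$. Any projection $P$ onto a closed convex set satisfies

$$|Pa-Pb|^2\le\langle a-b,Pa-Pb\rangle,\tag{2.1}$$

so $P$ and $I-P$ are both 1-Lipschitz.

### 2.3 Known Facts

**FACT 2.1** [2,5] If $\Phi$ is Gaussian and $\Gamma$ is a cone, then with probability at least $1-\exp(-t^2/2)$,
$$|\Phi Z|\ge(\sqrt{m-1}-w(\Gamma)-t)|Z|\quad\text{for all }Z\in\Gamma.$$

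**FACT 2.2** [4, Theorem II] Suppose the descent cone of a norm at $x\in\mathbb R^N$ has statistical dimension $d_0$. If $0<q<1$ and $m\le d_0-\sqrt{8N\log(4/q)}$, then norm minimization from $m$ noise-free Gaussian measurements has $x$ as its unique solution with probability at most $q$.

**FACT 2.3** [12, sec. 9.1, 8.6, 6.3] Let $\Phi$ have independent entries of mean 0, variance 1 and $\psi_2$-norm at most $\alpha$. Let $\Gamma$ be a cone and $t\ge1$. With constants depending on $\alpha$:

1. With probability at least $1-2\exp(-t^2)$, $\big||\Phi Z|-\sqrt m|Z|\big|\le C(w(\Gamma)+t)|Z|$ on $\Gamma$.
2. For fixed $u$, with the same probability, $|\langle u,\Phi Z\rangle|\le C(w(\Gamma)+t)|u||Z|$ on $\Gamma$.
3. For fixed $Z$ and a fixed orthogonal projection $Q$ of rank at least $m/2$, $P[|Q\Phi Z|^2<m|Z|^2/4]\le2\exp(-cm)$.

## 3 Basic Properties of the Reconstruction

### 3.1 The Cone and the Minimizer

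The first estimate is standard [3–5].

**Lemma 3.1** $cs\log(\mathrm en/s)\le d\le2s\log(\mathrm en/s)$. In particular, $d\ge c\log(\mathrm en)$.

*Proof* The polar of $K_j$ contains $\lambda\epsilon_j+v$ whenever $v$ vanishes on $S_j$ and $|v|_\infty\le\lambda$. Since $d$ is the mean squared distance to the polar, $d\le s(1+\lambda^2)+n\exp(-\lambda^2/2)$. Take $\lambda^2=2\log(n/s)$.

The cone contains half of an $s$-dimensional subspace, so $d\ge s-1/2$. This settles $s>n/2$. Otherwise choose $s$ disjoint blocks of $\lfloor n/s\rfloor-1$ indices outside $S_j$. Given a Gaussian $g$, let $h$ equal $-\epsilon_j$ on $S_j$, the sign of $g$ at the largest entry of each block, and zero elsewhere. Then $h\in K_j$, $|h|=\sqrt{2s}$ and $E\langle g,h\rangle\ge cs\sqrt{\log(\mathrm en/s)}$. □

**Lemma 3.2** Every minimizer has the following properties.

1. $H-Q\in K$, where $Q$ has columns $2\Delta_j\epsilon_j/s$ and $|Q|=2\sqrt{n/s}\,\bar\Delta$.
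2. $\tau_0-\tau^*\le\bar\Delta+\sqrt{s/n}\,|H|$.
3. If $\eta>0$, then $X^*$ minimizes $|y-\Phi Z|$ over $|||Z|||_1\le\tau^*$. The minimum equals $\eta$ unless $X^*=0$.
4. If $x_j$ has $s$ entries of magnitude at least $(\tau_0-\tau^*)/s$, then $|\Pi_{\tau^*}x_j-x_j|_2\le(\tau_0-\tau^*)/\sqrt s$.

*Proof* (1) The inequality $|x_j+h_j|_1\le\tau_0$ gives
$$\langle\epsilon_j,h_j\rangle+|(h_j)_{\sim S_j}|_1\le\Delta_j+\sigma_s(x_j)_1\le2\Delta_j.$$

(2) Average the inequalities $\tau^*\ge\tau_0-\Delta_j-\sqrt s|h_j|_2$ over $j$.

(3) Let $X^*\ne0$. If a point $Z$ of the ball had residual below $\eta$, a slightly smaller multiple of $Z$ would be feasible and have norm below $\tau^*$.

(4) The vector $x_j-(\tau_0-\tau^*)\epsilon_j/s$ has $l_1$-norm at most $\tau^*$. □

**Lemma 3.3** Let $0\le\tau\le\tau_0$, $g\in\mathbb R^n$ and $v=\Pi_\tau(x_j+g)-\Pi_\tau x_j$. Then
$$|v|_2\le3|g|_{(s)}+\Delta_j/\sqrt s,\qquad|v|_1\le6\sqrt s|g|_{(s)}+4\Delta_j.$$

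*Proof* Put $z=\Pi_\tau x_j$ and $S=S_j$. From $|z+v|_1\le\tau$ we get
$$|v|_1\le2|v_S|_1+(\tau-|z|_1)+2|z_{\sim S}|_1\le2\sqrt s|v|_2+2\Delta_j.$$
By (2.1),
$$|v|_2^2\le\langle g,v\rangle\le|g|_{(s)}\big(|v|_2+|v|_1/\sqrt s\big)\le|g|_{(s)}\big(3|v|_2+2\Delta_j/\sqrt s\big).$$
This gives the first bound, and the second follows. □

### 3.2 Uniform Conditions Need Order $n^2$ Gaussian Measurements

The null space conditions of [1, sec. 3] all imply

$$|||Z_S|||_1<|||Z_{\sim S}|||_1\tag{3.1}$$

for every nonzero $Z\in\ker\Phi$ and every pattern $S$ with at most $s$ positions per column.

**Theorem 3.1** Let $\Phi$ be Gaussian and $n\le m\le cn^2$. With probability at least $1-C\exp(-cn)$, condition (3.1) fails. On the same event, any decoder $\hat X$ satisfying
$$|||\hat X(\Phi X)-X|||_1\le A\max_j\sigma_s(x_j)_1\quad\text{for all flat }X$$
has $A\ge cn/\sqrt m$.

*Proof* Let $V$ be the space of matrices vanishing on the first row and column. Let $E$ be the matrix unit at position $(1,1)$. Let $W\in V$ be the least-norm solution of $\Phi W=-\Phi E$.

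With the stated probability, $|\Phi E|\le2\sqrt m$ and all $m$ singular values of $\Phi|_V$ are at least $(n-1)/2$. Hence $|W|\le C\sqrt m/n$. By rotation invariance, the direction of $W$ is uniform in $V$. So, with a probability of the same form, every column has $l_2$-norm at most $2|W|/\sqrt{n-1}$. Therefore
$$\mu:=|||W|||_1\le C\sqrt m/n<1.$$
The matrix $E+W$ violates (3.1) for $S=\{(1,1)\}$.

Let $f$ be the first basis vector. Define $X^\pm$ by $x_1^\pm=\pm f$ and $x_j^\pm=(1-|w_j|_1)f\pm w_j$ for $j\ge2$. These flat matrices have the same measurements, lie at distance 2, and satisfy $\sigma_s(x_j^\pm)_1\le\mu$. Thus $2\le2A\mu$. □

Removing measurements enlarges the kernel, so (3.1) also fails for smaller $m$. A bound such as (1.2) must therefore be proved for each fixed signal.

## 4 More Properties of the Minimizer under Gaussian Measurements

In this section $\Phi$ is Gaussian, $X$ and $e$ are fixed, and $M=m-1\ge4$. Matrices are treated as vectors in $\mathbb R^N$, $N=n^2$, and $\phi$ is the standard Gaussian density there.

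We show that $X^*$ can be written as $\Pi_{\tau^*}(X+\sigma G)$ for a matrix $G$ with no unusually large column. The form of this representation, and the choice of $\sigma$, are suggested by the denoising description of the Lasso [8,9]. The proof uses a Blaschke–Petkantschin change of variables [13] and the Kac–Rice method [14].

### 4.1 Least Squares on One Affine Subspace

**Lemma 4.1** Let $T$ be a subspace of dimension $k\le M$ and let $0\ne p\perp T$. Let $h=p+z$ minimize $|e-\Phi h|$ over $z\in T$. Write $e-\Phi h=\rho u$ with $\rho>0$ and $|u|=1$, and put $\xi=\Phi^Tu$. Then

$$\xi=\frac{\langle e,u\rangle-\rho}{|p|^2}\,p+\xi_\perp,\qquad\xi_\perp\perp T+\mathbb Rp.\tag{4.1}$$

With surface measure used for $u$, the density of $(z,\rho,u,\xi_\perp)$ is

$$f=M!\,\frac{\rho^{M-k}}{(M-k)!}\,\frac J{|p|}\,\phi(\xi)\,\frac{\exp(-|e_\perp|^2/(2|h|^2))}{(2\pi|h|^2)^{M/2}},\tag{4.2}$$

where $e_\perp=e-\langle e,u\rangle u$ and $J=\dfrac{|p|^2}{|h|^2}+\dfrac{|z|^2|e_\perp|^2}{M|h|^4}$.

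*Proof* The normal equations give $\xi\perp T$. Hence $\langle\xi,p\rangle=\langle u,\Phi h\rangle=\langle e,u\rangle-\rho$, which is (4.1). The restriction of $\Phi$ to $(T+\mathbb Rp)^\perp$ is independent of $(z,\rho,u)$. So $\xi_\perp$ is an independent standard Gaussian vector in that space.

Let $U$ be the $m$-by-$k$ matrix of $\Phi|_T$ in an orthonormal basis, and put $r=\rho u$. The vector $Uz+r=e-\Phi p$ is $N(e,|p|^2I)$ and independent of $U$. For fixed $U$, passing from this vector to $(z,r)$ contributes the Jacobian $\det(U^TU)^{1/2}$. For nonnegative $\psi$,

$$\int dU\int_{(\operatorname{ran}U)^\perp}\frac{\psi(U,r)}{\det(U^TU)^{1/2}}\,dr=\int_{\mathbb R^m}\frac{dr}{|r|^k}\int_{(r^\perp)^k}\psi(U,r)\,dU.$$

Indeed, suppose $\psi$ is continuous with compact support in $\{\operatorname{rank}U=k,\ r\ne0\}$. Integrate it over $\{|U^Tr|\le\delta\}$ and divide by the volume of the $\delta$-ball in $\mathbb R^k$. Both sides are the limit as $\delta\to0$. Such functions determine the two measures.

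Let $\varphi_a$ denote the $N(0,a^2I)$ density on $u^\perp$. It follows that $(z,r)$ has density

$$\frac{\exp\big(-(\rho-\langle e,u\rangle)^2/(2|p|^2)\big)}{(2\pi)^{(k+1)/2}\rho^k|p|}\;E\big[\det(U^TU)\,\varphi_{|p|}(Uz-e_\perp)\big],$$

where the columns of $U$ are now standard Gaussian in $u^\perp$.

For $k\ge1$, put $\gamma=Uz/|z|$. Gram–Schmidt gives
$$E[\det(U^TU)\mid\gamma]=|\gamma|^2(M-1)!/(M-k)!.$$
Weighting the law of $\gamma$ by $\varphi_{|p|}(|z|\gamma-e_\perp)$ gives $\varphi_{|h|}(e_\perp)$ times the Gaussian law with mean $|z|e_\perp/|h|^2$ and covariance $(|p|^2/|h|^2)I$. The second moment of that law is $MJ$. So the expectation equals
$$M!\,J\,\varphi_{|h|}(e_\perp)/(M-k)!.$$
This value is also correct for $k=0$. Finally, use $dr=\rho^Md\rho\,du$ and multiply by the density of $\xi_\perp$. □

### 4.2 Uniqueness and Representation of the Minimizer

Fix a nonempty compact set $\mathcal G\subset\mathbb R^N$ and a number $D>0$ with $D\ge|e|/\sqrt M$. Call $h$ *exceptional* if $D/n<|h|<2D$ and there are no $g\in\mathcal G$ and $\sigma\in[0,3D/\sqrt M]$ such that
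$$X+h=\Pi_\tau(X+\sigma g),\qquad\tau=|||X+h|||_1.$$
By compactness, the exceptional set is open. It does not contain $-X$.

**Lemma 4.2** For every $\eta\ge|e|$, the minimizer of $\mathrm{MP}_\eta$ is almost surely unique. For a standard Gaussian matrix $G$,
$$P[X^*-X\text{ is exceptional}]\le C(mn)^{10}\,P[G\notin\mathcal G]^{1/2}.$$

*Proof* **Step 1: uniqueness.** For a proper face $F$ of the unit ball, let $T_F$ be its direction space and $N_F\subset T_F^\perp$ its normal cone. Almost surely, every $\Phi|_{T_F}$ has full rank.

If $0$ is a minimizer, it is the only one. Otherwise take $X^*$ in the relative interior of the set of minimizers, and let $X^*\in\tau^*\operatorname{relint}F$. Then all minimizers lie in $\tau^*F$.

There is $u\ne0$ with $\Phi^Tu\in N_F$. For $\eta>0$ it is the residual, by Lemma 3.2(3). For $\eta=0$ it comes from linear programming duality. Thus $\Phi|_{T_F}$ is not onto, so it is injective and $\dim F\le M$. All minimizers have the same residual, because their residuals form a convex subset of a Euclidean sphere. Uniqueness follows.

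By compactness, the minimizers of $\mathrm{MP}_{\eta'}$ converge to $X^*$ as $\eta'\downarrow\eta$. Put $I=(\eta,\eta+\delta)$. Let $\ell$ be the Lebesgue measure of the set of $\eta'\in I$ for which the error is exceptional. By openness and Fatou's lemma, it suffices to show that

$$E\ell\le\delta\,C(mn)^{10}P[G\notin\mathcal G]^{1/2}.\tag{4.3}$$

**Step 2: integration over the level.** Let $o_F$ be the point of the affine hull of $F$ nearest to zero, so $0<|o_F|\le\sqrt n$. Apply Lemma 4.1 with
$$T=T_F,\qquad p=\tau o_F-\operatorname{proj}_{T^\perp}X.$$
We ignore the at most one value of $\tau$ for which $p=0$. The residual norm satisfies $|\rho'(\tau)|=|\langle\xi,o_F\rangle|\le\sqrt n|\xi|$.

Let $\mathcal A_{F,\tau}$ be the set of $(z,\rho,u,\xi_\perp)$ on which
$$\rho\in I,\quad X+h\in\tau\operatorname{relint}F,\quad\xi\in N_F,\quad h\text{ is exceptional}.$$
It is empty unless $|\tau-\tau_0|\le2\sqrt nD$. By Step 1, each $\eta'$ counted by $\ell$ equals $\rho(\tau)$ for some $F$ and $\tau$ satisfying these conditions. The one-dimensional area formula gives

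$$E\ell\le\int d\tau\sum_{\dim F\le M}\int_{\mathcal A_{F,\tau}}\sqrt n\,|\xi|\,f\;dz\,d\rho\,du\,d\xi_\perp.\tag{4.4}$$

**Step 3: a pointwise bound.** Let $a=\langle u,e/|e|\rangle$, using any fixed unit vector if $e=0$. For $b>0$, put $g=\xi+bh$. We have
$$\langle\xi,h\rangle=a|e|-\rho,\qquad\frac{\rho^{M-k}}{(M-k)!}\le b^{k-M}\exp(b\rho).$$
Thus (4.2) yields
$$f\le A_M\frac J{|p|}b^k\phi(g)\exp\Lambda(b),\qquad A_M=M!\Big(\frac{\mathrm e}{2\pi M}\Big)^{M/2},$$
where
$$\Lambda(b)=\frac M2\log\frac M{b^2|h|^2}-\frac M2+ab|e|+\frac{b^2|h|^2}2-\frac{(1-a^2)|e|^2}{2|h|^2}.$$

Set
$$q=\frac{|e|}{\sqrt M|h|}\le n,\qquad b_0=\frac{\sqrt M}{|h|\sqrt{1+q^2}},\qquad\omega=(1+q^2)(1-a^2).$$
Then $1/b_0\le3D/\sqrt M$. Direct expansion gives
$$\frac2M\Lambda(b_0)=-\log(1-a^2)+(\log\omega+1-\omega)-\Big(a-\frac q{\sqrt{1+q^2}}\Big)^2.$$

Restrict $b$ to the window $[b_0,(1+1/m)b_0]$. Since $b_0|e|\le M$ and $b_0^2|h|^2\le M$, we have $\Lambda(b)\le\Lambda(b_0)+5/2$ there. Also $\omega\exp(1-\omega)\le1$ and $M\ge4$. Hence
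$$\exp\Lambda(b)\le C\omega^2(1-a^2)^{-M/2}\le Cn^4(1-a^2)^{2-M/2}.$$

Because $\rho>|e|$, (4.1) gives $|\xi||p|\ge(1-a)|e|$. Therefore $|e_\perp|^2\le4|\xi|^2|p|^2/(1-a^2)$, and
$$J\le\frac{|p|^2}{|h|^2}\cdot\frac{1+|\xi|^2}{1-a^2}.$$
Finally, $|h|>D/n$ and $1+|\xi|\le|g|+2\sqrt m$. Combining these estimates, for every $b$ in the window,

$$\frac m{b_0}\sqrt n\,|\xi|f\le\frac{CA_Mn^{13/2}\sqrt m}{D}(1-a^2)^{1-M/2}(|g|+2\sqrt m)^3\phi(g)\,b^k|p|.\tag{4.5}$$

**Step 4: summation over all faces.** The window has length $b_0/m$. So the integral of the left side of (4.5) over $b$ is the integrand of (4.4).

Fix $\tau,\rho,u$ and consider the map $(F,z,\xi_\perp,b)\mapsto g$. By (4.1), its Jacobian on each face is $b^k|p|$. Its image avoids $\mathcal G$, because $h$ is exceptional and $\xi\in N_F$ implies $X+h=\Pi_\tau(X+g/b)$.

The map is injective, even across different faces. Suppose $\xi+bh=\xi'+b'h'$, and put $c_0=\langle e,u\rangle-\rho<0$. Then $\langle\xi,h\rangle=\langle\xi',h'\rangle=c_0$. The normal cone conditions give $\langle\xi,h'\rangle\le c_0$ and $\langle\xi',h\rangle\le c_0$. Hence
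$$-|\xi-\xi'|^2=b(c_0-\langle\xi',h\rangle)+b'(c_0-\langle\xi,h'\rangle)\ge0.$$
So $\xi=\xi'$ and $bh=b'h'$. Pairing with $\xi$ gives $b=b'$, and then $h=h'$ and $F=F'$.

Consequently, the integrals of $(|g|+2\sqrt m)^3\phi(g)b^k|p|$ over $(z,\xi_\perp,b)$, summed over all faces, total at most
$$\int_{\mathcal G^c}(|g|+2\sqrt m)^3\phi(g)\,dg\le C(n+\sqrt m)^3P[G\notin\mathcal G]^{1/2}.$$
By Stirling's formula,
$$A_M\int(1-a^2)^{1-M/2}du=A_M\frac{4\pi^{M/2}}{\Gamma(M/2)}\le Cm.$$
The integrations over $\rho$ and $\tau$ contribute $\delta$ and at most $4\sqrt nD$. Thus
$$E\ell\le C\delta\,n^7m^{3/2}(n+\sqrt m)^3P[G\notin\mathcal G]^{1/2},$$
which proves (4.3). □

## 5 Number of Measurements for Column-wise Robust Reconstruction

### 5.1 Case 1: Gaussian Operators

**Theorem 5.1** Let $\Phi$ be Gaussian and $m\ge5$. Fix any matrix $X$, any $e$ with $|e|\le\eta$, and $t>0$. Suppose
$$\kappa:=\sqrt{m-1}-\sqrt{nd}-t>0,$$
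and put
$$D=\frac{2\eta+6\sqrt{mn/s}\,\bar\Delta}{\kappa},\qquad\theta=1+t\sqrt{n/m}.$$
With probability at least $1-3\exp(-t^2/2)$, the minimizer is unique, $|X^*-X|_F\le D$, and for every $j$,

$$|x_j^*-x_j|_1\le4\Delta_j+C\theta\sqrt{s/n}\,D,\tag{5.1}$$

$$|x_j^*-\Pi_{\tau^*}x_j|_2\le\Delta_j/\sqrt s+C\theta D/\sqrt n.\tag{5.2}$$

*Proof* Let $Q$ be as in Lemma 3.2. By FACT 2.1 and Gaussian concentration, with probability at least $1-2\exp(-t^2/2)$,
$$\kappa|H-Q|\le2\eta+|\Phi Q|\le2\eta+(\sqrt m+t)|Q|.$$
Since $t,\kappa\le\sqrt m$, this gives $|H|\le D$. Lemma 3.2(2) then gives $\tau_0-\tau^*\le2\sqrt{s/n}\,D$.

If $|H|\le D/n$, both conclusions are immediate, since $|h_j|_1\le D/\sqrt n$ and $|x_j^*-\Pi_{\tau^*}x_j|_2\le|h_j|_2$. This also covers $D=0$.

For the remaining case, let
$$\mathcal G=\{G:\max_j|g_j|_{(s)}\le L\},\qquad L^2=C_1\big(s\log(\mathrm en/s)+\log m\big)+4t^2.$$
As $E\exp(\chi_s^2/4)=2^{s/2}$, a union bound gives
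$$P[G\notin\mathcal G]\le n\binom ns2^{s/2}\exp(-L^2/4).$$
Lemma 4.2 applies because $D\ge2\eta/\sqrt{m-1}$. For large $C_1$, it shows that $H$ is exceptional with probability at most $\exp(-t^2/2)$. Outside this event, $D/n<|H|\le D$ implies
$$X^*=\Pi_{\tau^*}(X+\sigma G)\quad\text{for some }G\in\mathcal G,\ \sigma\le3D/\sqrt{m-1}.$$

Since $m>nd$, Lemma 3.1 gives $s\log(\mathrm en/s)\le Cm/n$ and $\log m\le\log n+m/n\le Cm/n$. Hence $\sigma L\le C\theta D/\sqrt n$. Apply Lemma 3.3 to each column. Its first bound gives (5.2). Its second bound, together with $|\Pi_{\tau^*}x_j-x_j|_1\le\tau_0-\tau^*$, gives (5.1). □

**Corollary 5.1** Let $\Phi$, $e$ and $\theta$ be as above.

(1) Let $X$ be flat with $s$-sparse columns, and let $\eta,\delta>0$. If
$$m\ge1+\big(t+2\eta/\delta+\sqrt{nd}\big)^2,$$
then with probability at least $1-3\exp(-t^2/2)$,
$$|X^*-X|_F\le\delta\quad\text{and}\quad|||X^*-X|||_1\le C\theta\sqrt{s/n}\,\delta.$$
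Moreover, every column with $s$ entries of magnitude at least $\delta/\sqrt{ns}$ satisfies $|x_j^*-x_j|_2\le C\theta\delta/\sqrt n$.

(2) Let $0<\varepsilon\le1$, $n\ge C/\varepsilon^2$ and $m\ge(1+\varepsilon)nd$. For any fixed $X$, with probability at least $1-3n^{-10}$,
$$|x_j^*-x_j|_1\le4\Delta_j+\frac C\varepsilon\Big(\bar\Delta+\eta\sqrt{\frac s{mn}}\Big)\quad\text{for all }j.$$
For flat $X$ this implies (1.2).

*Proof* In (1), $D\le\delta$. The last claim follows from (5.2) and Lemma 3.2(2),(4). In (2), take $t=\sqrt{20\log n}$. Lemma 3.1 gives $t+1\le C\sqrt{m/n}$, so $\theta\le C$ and $\kappa\ge\varepsilon\sqrt m/8$. □

*Remark* 5.1: In (2), a badly modelled column affects the others only through the average $\bar\Delta$, although every measurement mixes all columns.

### 5.2 Case 2: Sub-Gaussian Operators

Now let $\Phi$ be as in FACT 2.3, and allow constants to depend on $\alpha$. Let $X$ be flat with $s$-sparse columns. Assume $\eta>0$ and

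$$m\ge C_0ns\log(\mathrm en/s),\qquad e=e_0+\nu\zeta,\qquad|e_0|\le\eta/2,\qquad\nu=\frac\eta{4\sqrt m}.\tag{5.3}$$

Here $C_0$ is sufficiently large, $e_0$ is fixed, and $\zeta\sim N(0,I_m)$ is independent of $\Phi$. If the actual noise is just $e_0$, the decoder can add $\nu\zeta$ itself.

No density formula is available here, so we leave one column out, following the idea of [15]. We also use the link between Gaussian noise and the dimension of the face hit by a projection [16,17].

Let $\Phi_j$ be the $m$-by-$n$ block acting on column $j$, and put $D=4\eta/\sqrt m$. By FACT 2.3, the following event $\Omega$ has probability at least $1-C\exp(-cm)$:

- $|\zeta|\le2\sqrt m$ and $\|\Phi_j\|\le2\sqrt m$ for all $j$;
- $|\Phi Z|\ge\frac12\sqrt m|Z|$ and $|\langle\zeta,\Phi Z\rangle|\le10^{-4}m|Z|$ for all $Z\in K$.

For $0\le\tau\le\tau_0$, define the polytope
$$\mathcal C_{j,\tau}=\{\Phi Z:z_j=0,\ |x_l+z_l|_1\le\tau\text{ for }l\ne j\}\subset\Phi K.$$
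Let $P_{j,\tau}$ be the projection onto it and $R_{j,\tau}=I-P_{j,\tau}$. These maps are independent of $\Phi_j$.

**Lemma 5.1** Fix $j$, $\tau$ and $h\in\mathbb R^n$ with $|h|\le D$. Put $v=\Phi_jh$ and $R=R_{j,\tau}$. The event
$$|R(e_0)|\le12\eta,\qquad|v|\le8\eta,\qquad\langle v,R(e)-R(e-v)\rangle<cm|h|^2$$
has probability at most $C\exp(-cm)$.

*Proof* The map $P_{j,\tau}$ is piecewise affine, and almost everywhere its derivative is an orthogonal projection. Let $k$ be the rank of the derivative at $e$, and put
$$\psi(z)=\nu^{-1}\big(P_{j,\tau}(e_0+\nu z)-P_{j,\tau}(e_0)\big).$$
By (2.1), $z\mapsto z+\psi(z)$ is injective and $|\psi(z)|^2\le\langle z,\psi(z)\rangle$. Its Jacobian at $\zeta$ is $2^k$. Changing variables in the Gaussian integral gives
$$E\big[2^k\exp(-\tfrac32\langle\zeta,\psi(\zeta)\rangle)\big]\le1.$$

Suppose $\Omega$ holds and $|R(e_0)|\le12\eta$. Then the projections of $e_0$ and $e$ have norm at most $13\eta$. They are thus images of elements of $K$ of norm at most $26\eta/\sqrt m$. It follows that $\langle\zeta,\psi(\zeta)\rangle\le m/10$. Markov's inequality gives
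$$P[|R(e_0)|\le12\eta,\ k\ge m/2]\le P[\Omega^c]+2^{-m/2}\exp(3m/20)\le C\exp(-cm).$$
The derivative $R'(e)$ is an orthogonal projection of rank $m-k$, independent of $\Phi_j$. By FACT 2.3(3),

$$P\big[|R(e_0)|\le12\eta,\ |R'(e)v|^2<m|h|^2/4\big]\le C\exp(-cm).\tag{5.4}$$

Next we replace $e$ by $e-\lambda v$. By Cauchy–Schwarz, for any fixed vector $a$ and Borel set $B$,
$$P[\zeta-a\in B]\le\exp(|a|^2/2)\,P[\zeta\in B]^{1/2}.$$
Use this conditionally on $\Phi$, with $a=\lambda v/\nu$. When $|v|\le8\eta$, we have $|a|\le32\lambda\sqrt m$. Averaging over $\Phi$ with Jensen's inequality and using (5.4), we find a constant $\lambda_0\in(0,1]$ such that for every $\lambda\in[0,\lambda_0]$,
$$P\big[|R(e_0)|\le12\eta,\ |v|\le8\eta,\ |R'(e-\lambda v)v|^2<m|h|^2/4\big]\le C\exp(-cm).$$
By Fubini's theorem and Markov's inequality, except with probability $C\exp(-cm)$, this event occurs for at most half of the $\lambda\in[0,\lambda_0]$. The lemma follows because, almost surely,
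$$\langle v,R(e)-R(e-v)\rangle=\int_0^1|R'(e-\lambda v)v|^2\,d\lambda.\qquad\square$$

**Theorem 5.2** Under (5.3), with probability at least $1-n^{-10}$, every minimizer satisfies, for all $j$,

$$|x_j^*-x_j|_2\le C\Big(|\Pi_{\tau^*}x_j-x_j|_2+\frac\eta{\sqrt{mn}}\Big)\le C'\eta\sqrt{\frac s{mn}}.\tag{5.5}$$

If $x_j$ has $s$ entries of magnitude at least $4\eta/\sqrt{mns}$, then
$$|x_j^*-x_j|_2\le\frac{C\eta}{\sqrt{mn}},\qquad|x_j^*-x_j|_1\le C\eta\sqrt{\frac s{mn}}.$$

*Proof* On $\Omega$ we have $|e|\le\eta$, $H\in K$, $|H|\le D$ and $\tau_0-\tau^*\le\sqrt{s/n}\,D$. Take a $(D/n^3)$-net of $[(\tau_0-D)_+,\tau_0]$ with at most $n^3+1$ points. Take also a $(D/n)$-net of the ball of radius $D$ in $\mathbb R^n$, with at most $(3n)^n$ points.

Apply Lemma 5.1 to every $j$ and every pair of net points. For each $j$ and each net level $\tau$, apply FACT 2.3(2) to $\Phi_j$ with $t=\sqrt{m/n}$ to obtain

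$$|\langle R_{j,\tau}(e),\Phi_jh\rangle|\le C\sqrt{m/n}\,|R_{j,\tau}(e)|\,|h|\quad\text{for all }h\in K_j.\tag{5.6}$$

The total failure probability is at most $Cn^4\big((3n)^n\exp(-cm)+\exp(-m/n)\big)$. This is below $n^{-10}$ for large $C_0$.

Fix $j$. Put $R=R_{j,\tau^*}$, $r=e-\Phi H$ and $v=\Phi_jh_j$. Also put $h^0=\Pi_{\tau^*}x_j-x_j$ and $v^0=\Phi_jh^0$. Then $h^0\in K_j$ and $|h^0|\le|h_j|$. Lemma 3.2(3) gives
$$r=R(e-v),\qquad\langle r,v-v^0\rangle\ge0.$$
In particular, $|v|\le8\eta$, $|R(e)|\le9\eta$ and $|R(e_0)|\le9.5\eta$.

Let $\tau$ be the net level nearest to $\tau^*$. The two polytopes have Hausdorff distance $\delta\le2n\sqrt m\,D/n^3=8\eta/n^2$. Hence $|R_{j,\tau}(e_0)|\le12\eta$. Adding the variational inequalities of the two projections gives
$$|R(a)-R_{j,\tau}(a)|^2\le\delta\big(2|R(a)|+\delta\big).$$
So the maps differ by at most $C\eta/n$ at all points within $8\eta$ of $e$. Replacing $h_j$ by its net point changes $v$ by at most $8\eta/n$. Therefore the lower bound from Lemma 5.1 and the bound (5.6) transfer to $\tau^*$, $h_j$ and $h^0$ with additive errors $C\eta^2/n$. We obtain

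$$\begin{aligned}cm|h_j|^2-C\eta^2/n&\le\langle v,R(e)-r\rangle\\&\le\langle v-v^0,R(e)\rangle+\langle v^0,R(e)-r\rangle\\&\le C\eta\sqrt{m/n}\,|h_j|+C\eta^2/n+4m|h^0||h_j|.\end{aligned}$$

This proves the first inequality in (5.5). The second follows from $|h^0|_2\le\tau_0-\tau^*$. The last claims follow from Lemma 3.2(4) and $|h_j|_1\le2\sqrt s|h_j|_2$. □

### 5.3 Necessary Conditions

**Theorem 5.3** Let $\Phi$ be Gaussian.

1. Let $X$ be flat with exactly $s$ nonzero entries per column, and let $\eta=0$. If $m\le(1-\varepsilon)nd$, then $X$ is the unique minimizer with probability at most $4\exp(-\varepsilon^2d^2/8)$.
2. Let $X$ be as in (1), with nonzero magnitudes at least $\eta/(2\sqrt{mns})$, and let $e=0$. With probability at least $1-\exp(-m/2)$, every column has $|x_j^*-x_j|_1\ge\frac12\eta\sqrt{s/(mn)}$.
3. Let $n\ge C$ and $s\le n/16$. For any decoder $\hat X$, there are a flat $X$ with $s$-sparse columns and a fixed $e$ with $|e|\le\eta$ such that
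$$P\big[|||\hat X-X|||_1\ge c\eta s\sqrt{\log(n/s)}/m\big]\ge1/4.$$

*Proof* (1) The descent cone is $K$. Apply FACT 2.2 with $N=n^2$.

(2) Reduce each nonzero magnitude by $\eta/(2\sqrt{mns})$. This changes $X$ by $\eta/(2\sqrt m)$ in Frobenius norm, so the result is feasible with the stated probability. Hence $\tau^*\le\tau_0-\frac12\eta\sqrt{s/(mn)}$.

(3) By [18, Lemma 10.12], there are $L\ge(n/4s)^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have size below $s/2$. Put $a=\eta\sqrt{\log(n/4s)}/(6m)$. Let the first column be $a$ times the indicator of one of these sets, chosen uniformly. Fix all other columns to be $s$-sparse with $l_1$-norm $as$. These signals are more than $as$ apart.

Take $e\sim N(0,\eta^2I/(4m))$. The Kullback–Leibler divergence between the laws of $(\Phi,y)$ for any two of the signals is at most $4m^2sa^2/\eta^2\le\frac29\log L$. For large $n$, Fano's inequality forces error at least $as/2$ with probability at least $1/2$. Since $P[|e|>\eta]\le1/4$, some fixed pair $(X,e)$ has the required property. □

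Thus the threshold $nd$ and the noise term in (1.2) are both sharp for this program. When $m\asymp ns\log(\mathrm en/s)$ and $s\le n/16$, no decoder has a noise term of smaller order.

## 6 Conclusions and Future Works

For a fixed signal, $|||\cdot|||_1$-minimization from Gaussian measurements is stable and robust in every column, down to the threshold for exact recovery. It achieves this although the uniform null space conditions fail.

The column-wise bounds require noise that is independent of $\Phi$, and this restriction cannot be dropped. If $X'$ differs from $X$ in one column, the noise $e=\Phi(X'-X)$ can hide an $l_1$-change of order $\eta\sqrt{s/m}$ in that column. The Frobenius bound holds for all noise of norm at most $\eta$.

Theorem 5.2 is less complete than Theorem 5.1. It assumes independent entries and a Gaussian noise component, and its optimal $l_1$-bound needs entries above the noise level. We have not removed these assumptions or reached the threshold $nd$ in that setting.

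We have not treated the measurements $AXB^T$ of [1, sec. 6], because the bounds stated there need a further hypothesis. Let $s\ge2$, let $B$ have fewer than $n$ rows, and choose $v\in\ker B$ with $|v|_\infty=1$. For basis vectors $f_1,f_2$, the flat matrices $X=(f_1+f_2)\mathbf 1^T$ and $X+(f_1-f_2)v^T$ have the same measurements and the same norm. So $X$ is never the unique minimizer. Column-wise bounds for this model under a row sparsity condition, such as that of [19], are a natural next question.
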